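\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined,noend]{algorithm2e}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rep}{\operatorname{rep}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\tw}{\tilde{w}}
\renewcommand{\epsilon}{\varepsilon}

\title{A Simple Proof for $k$-Center Clustering\\
with Outliers in Sliding Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-center problem with $z$ outliers asks for $k$ balls of minimum
radius that cover all but $z$ points of a dataset. Pellizzoni,
Pietracaprina and Pucci proved that, if $(1+\lambda)z$ points may stay
uncovered, the problem has an $O(1)$-approximation in sliding windows
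whose working memory is, up to logarithmic factors, linear in $k+z$,
and that the ratio can be brought arbitrarily close to $3$ in doubling
metrics. We give a short, self-contained proof of both statements. It
rests on a first-in first-out queue of $2(k+z)$ groups of points, of
which only the newer half accepts arrivals, and whose updates take no
notice of expirations. All the original guarantees on accuracy, space,
time and obliviousness are retained, and the window length disappears
from the bounds.
\end{abstract}

\section{Introduction}
When data arrive too quickly to be stored and lose their relevance with
age, one would like to answer questions about the latest items from a
small summary. The \emph{sliding window setting} \cite{DGIM} formalizes
this goal: the input at each step is the window $W$ of the last $N$
points of a stream, and the working memory should be far smaller than
$N$. A basic question about $W$ is how well it can be covered by $k$
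balls. Since one stray point can dictate the answer, it is customary to
let $z$ points go uncovered, which gives the \emph{$k$-center problem
with $z$ outliers} \cite{CKMN}.

Pellizzoni, Pietracaprina and Pucci \cite{PPP} showed that a summary of
size nearly linear in $k+z$ suffices for a constant approximation, if
the number of outliers may slightly exceed $z$. This paper gives a
simpler proof of their result, by means of a simpler algorithm.

\subsection{Related Work}
In the sequential setting, Charikar et al.\ \cite{CKMN} gave a greedy
$3$-approximation for $k$-center with outliers, which was applied to
weighted summaries in \cite{MKCWM,CPP}.

In sliding windows, Cohen-Addad, Schwiegelshohn and Sohler \cite{CSS}
obtained a $(6+\epsilon)$-approximation without outliers. For each guess
of the radius, they keep well separated \emph{attraction points} and a
recent \emph{representative} for each. A second, finer family of such
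points was added in \cite{PPPadaptive} to exploit low doubling
dimension. Ceccarello et al.\ \cite{CPPV} streamlined this machinery in
their work on fair clustering, and Moretti et al.\ \cite{MPPP} extended
the scheme of \cite{CSS} to points with individual lifetimes. Both still
remove points on expiration and run a clean-up procedure driven by
residual lifetimes. Giliberti, Hajiaghayi and Monemizadeh \cite{GHM}
recently reached ratio $4+\epsilon$ without outliers, in space quadratic
in $k$.

With exactly $z$ outliers, de Berg, Monemizadeh and Zhong \cite{BMZ}
maintain a $(1+\epsilon)$-accurate sketch for doubling metrics, in space
proportional to $kz$. According to \cite[Appendix~A]{GHM}, Bulboaca,
Jamalabadi and Schwiegelshohn obtain ratio $6+\epsilon$ in general
metrics, in space proportional to $(k+z)z$; we know their work only
through that account. Neither space bound is linear in $k+z$.

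The main result of \cite{PPP} is the following (Theorems~2--4 and
Section~3.3 there). Let $r^*$ be the optimal radius for $W$, let $\Delta$
be the aspect ratio of the stream, and let $\beta\in(0,1]$ and
$\lambda,\delta>0$. A deterministic algorithm can return, at any time, at
most $k$ points of $W$ that cover all but $(1+\lambda)z$ points of $W$
within radius $(23+55\beta)r^*$. It uses memory
$O((k+z)\log_{1+\beta}\Delta\,\log_{1+\lambda}N)$, update time
$O((k+z+\log_{1+\lambda}N)\log_{1+\beta}\Delta)$ and query time
$O(k(k+z)^2\log\log_{1+\beta}\Delta)$. If the stream has doubling
dimension $D$, radius $(3+6\delta)r^*$ is achievable in memory
$O((c/\delta)^D(k+z)\log\Delta\,\log_{1+\lambda}N)$, for a constant $c$.
Neither $D$ nor the range of the distances needs to be known. We are
aware of no proof of this result other than the original one.

\subsection{Our Contribution}
We prove all of these guarantees, with bounds that are never worse
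(Theorems~\ref{thm:general} and~\ref{thm:doubling}), and without invoking
any earlier result. The proof is simpler than that of \cite{PPP} in four
respects.
\begin{itemize}
\item \emph{Updates ignore expirations.} The original proof adapts
inductive invariants of \cite{CSS} on three sets of attraction,
representative and orphan points, and validates a guess by clustering
them. Here the size of the queue is bounded by definition, and a guess is
validated by reading one timestamp. Correctness takes a few lines and no
induction (Lemma~\ref{lem:queue}).
\item \emph{One construction serves both theorems.} For doubling metrics,
\cite{PPP} imports the algorithm and analysis of \cite{PPPadaptive}. We
only subdivide each group greedily, and discard the subdivision with the
group.
\item \emph{Obliviousness is generic.} In \cite{PPP}, the range of
guesses is estimated online, and sets and histograms are built by hand
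for each new guess and verified anew. We run all guesses at once, and
those that no comparison has told apart share their state
(Lemma~\ref{lem:oblivious}).
\item \emph{There is no charging scheme.} The greedy algorithm is
analyzed on the coreset alone, by a one-step exchange
(Lemma~\ref{lem:greedy}).
\end{itemize}
As a by-product, the factor $\log_{1+\lambda}N$ in the memory becomes
$\log_{1+\lambda}(z+1)$.

Several ingredients are borrowed. The overall plan, a coreset with
approximate weights followed by the greedy algorithm, is that of
\cite{PPP}, and our queue is a stripped-down form of the attraction scheme
of \cite{CSS}. As in \cite{PPP}, the weights come from smooth histograms
\cite{BO}. Expired points serve as centers of a summary also in
\cite{BMZ,GHM}, and \cite{BMZ} uses the fact that one need not count
beyond $z+1$. The two cases in Lemma~\ref{lem:greedy} are those of the
classical analysis in \cite{CKMN}, which we merely phrase as an
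invariant. Running an algorithm on an unspecified parameter is the idea
behind parametric search \cite{Megiddo}.

\subsection{Organization of the Paper}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main}
contains the algorithm and the entire proof, and
Section~\ref{sec:conclusions} adds some closing remarks.

\section{Preliminaries}\label{sec:prelim}
One point of a stream $S$ arrives at each time step, from a metric space
with distance $\dist(\cdot,\cdot)$. Different arrivals count as different
points, even if they are at distance $0$. The last $N$ points are
\emph{active} and form the window $W$; earlier points have
\emph{expired}. All nonzero distances in $S$ lie in $[\dmin,\dmax]$, and
$\Delta=\dmax/\dmin$. A point or a number occupies $O(1)$ words, and
distances and arithmetic operations, including rounded logarithms, take
$O(1)$ time. Logarithms in asymptotic bounds are understood to be at
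least $1$.

\subsection{Definition of the Problem}
Let $k\ge1$ and $0\le z<N$, and put $m=k+z$. The optimal radius
$r^*=r^*_{k,z}(W)$ is the least $r\ge 0$ for which there is a nonempty set
$C\subseteq W$ of at most $k$ \emph{centers} such that at most $z$ points
of $W$, the \emph{outliers}, are farther than $r$ from $C$. Among any
$m+1$ points of $W$, at least $k+1$ are not outliers, and two of those
have the same nearest center. Hence
\begin{equation}\label{eq:packing}
\text{among any $m+1$ active points, two are within distance $2r^*$.}
\end{equation}

\subsection{Doubling Dimension}
The \emph{doubling dimension} of $S$ is the least $D$ such that, for all
$x\in S$ and $r>0$, the points of $S$ within distance $r$ of $x$ can be
covered by at most $2^D$ balls of radius $r/2$ centered in $S$. It plays
no role before Subsection~\ref{sec:doubling}.

\section{$k$-Center with $z$ Outliers}\label{sec:main}
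The algorithm has parameters $\lambda>0$ and $\beta,\eta\in(0,1]$. We will
take $\eta=1$ for general metrics and a small $\eta$ for doubling metrics.
We describe it as if it ran separately for each guess $\gamma$ in the
infinite set
\[
\Gamma=\{(5/4)^i : i\in\mathbb{Z}\}.
\]
Subsections~\ref{sec:coreset} and~\ref{sec:solution} establish its
accuracy. Subsection~\ref{sec:oblivious} carries out all these runs at the
cost of $O(\log\Delta)$ of them, which settles general metrics, and
Subsection~\ref{sec:doubling} treats doubling metrics.

\subsection{Weighted Coreset Construction}\label{sec:coreset}

\subsubsection{Algorithm}
Fix a guess $\gamma$. Algorithm~\ref{alg:update} partitions the stream into
\emph{groups} $G_1,G_2,\dots$, numbered in order of creation, and each
group into \emph{cells}. The first point of $G_i$ is its \emph{attraction
point} $a_i$, and the first point of a cell is its \emph{anchor}. Points
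keep these roles after they expire. Only the $2m$ newest groups are
stored, and only the $m$ newest accept points. A stored group consists of
its attraction point and, for each of its cells, the anchor $a$, the
latest point $\rep(a)$, and a \emph{histogram}.

\begin{algorithm}[ht]
\small\DontPrintSemicolon
\eIf{one of the $m$ newest groups $G_i$ has $\dist(p,a_i)\le\gamma$}
 {assign $p$ to the oldest such group\;}
 {start a group with attraction point $p$, and keep only the $2m$ newest
  groups\;}
\eIf{a cell of the group of $p$ has an anchor $a$ with
     $\dist(p,a)\le\eta\gamma$}
 {assign $p$ to the oldest such cell\;}
 {start a cell of that group, with anchor $p$ and an empty histogram\;}
make $p$ the latest point of its cell, and record $p$ in the histogram of
the cell\;
\caption{\textsc{update}$(p)$, for the guess $\gamma$}\label{alg:update}
\end{algorithm}

The \emph{rank} of a point is its position in its cell counted from the
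newest, which has rank $1$. The histogram lists the pairs (arrival time,
rank) of some points of the cell, from oldest to newest. To record a point
arriving at time $t$, add $1$ to every listed rank, append $(t,1)$, and
trim the list as follows.
\begin{enumerate}
\item[(a)] Among the entries of rank greater than $z$, keep only the
newest.
\item[(b)] While three consecutive entries have ranks $c>c'>c''$ with
$c\le(1+\lambda)c''$, delete the middle one.
\end{enumerate}
Recording takes time linear in the length of the list: for (b), push the
entries on a stack, and test the top three after each push or deletion.

We write $s$ for an upper bound on the number of cells in a group; it is
used only in the analysis. If $\eta=1$, every point of $G_i$ joins the
cell anchored at $a_i$, so we can take $s=1$.

\subsubsection{Analysis}
Suppose that $n$ groups have been created so far for the guess $\gamma$.
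Call $\gamma$ \emph{valid} if $n\le m$ or $a_{n-m}$ has expired. This can
be tested, as $G_{n-m}$ is stored whenever $n>m$. The next lemma is the
heart of the proof.

\begin{Lemma}\label{lem:queue}
Every guess $\gamma\ge 2r^*$ is valid. If $\gamma$ is valid, then every
active point belongs to a stored group.
\end{Lemma}
\begin{proof}
Each attraction point is farther than $\gamma$ from the $m$ preceding
ones. So, if $\gamma$ is not valid, $a_{n-m},\dots,a_n$ are $m+1$ active
points at pairwise distance greater than $\gamma$, and $\gamma<2r^*$ by
\eqref{eq:packing}.

A group $G_i$ stops accepting points when $a_{i+m}$ arrives. If $G_i$ is
no longer stored, then $i+m\le n-m$, so all its points are older than
$a_{n-m}$. If $\gamma$ is valid, they have all expired.
\end{proof}

Consider a stored cell with anchor $a$ whose latest point is active. Let
$w(a)$ be the number of its active points, and let $\tw(a)$ be the largest
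rank of an active point listed in its histogram. Put
\[
\ell=\min\{z+1,\;1+\log_{1+\lambda}(z+1)\}.
\]

\begin{Lemma}\label{lem:histogram}
Every histogram has $O(\ell)$ entries. Moreover, $1\le\tw(a)\le w(a)$, and
if $\tw(a)\le z$ then $w(a)\le(1+\lambda)\tw(a)$.
\end{Lemma}
\begin{proof}
By (a), all entries but the oldest have distinct ranks in $[1,z]$. By (b),
ranks drop by a factor greater than $1+\lambda$ every two entries. This
gives the length bound.

The following three properties hold for the initial one-entry list. They
are preserved by incrementing the ranks and appending $(t,1)$, and by each
deletion.
\begin{itemize}
\item The newest entry has rank $1$.
\item The oldest entry is that of the anchor, or has rank greater than $z$.
\item Consecutive ranks $c>c'$ satisfy $c-1\le(1+\lambda)c'$.
\end{itemize}
The active points of the cell are those of rank at most $w(a)$, so
$1\le\tw(a)\le w(a)$. If the entry of rank $\tw(a)$ has a predecessor, of
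rank $c$, then that point has expired and
$w(a)\le c-1\le(1+\lambda)\tw(a)$. If it has none and $\tw(a)\le z$, then
it is the entry of the anchor, and $w(a)=\tw(a)$.
\end{proof}

Large guesses are valid, so there is a valid guess $\hat\gamma$ that is
either the smallest valid one or less than $\dmin$. The \emph{coreset} $T$
consists of the anchors of those cells, stored for $\hat\gamma$, whose
latest point is active; it is weighted by $\tw$. For $p\in W$, let the
\emph{proxy} $\pi(p)$ be the anchor of the cell of $p$. Put
$\epsilon=5\eta/2$.

\begin{Theorem}\label{thm:coreset}
At any time, $|T|\le 2ms$, and every $p\in W$ satisfies $\pi(p)\in T$ and
$\dist(p,\pi(p))\le\epsilon r^*$.
\end{Theorem}
\begin{proof}
At most $2ms$ cells are stored, and $\pi(p)\in T$ by
Lemma~\ref{lem:queue}. By construction,
$\dist(p,\pi(p))\le\eta\hat\gamma$. If $\hat\gamma<\dmin$, this distance is
$0$. Otherwise the guess $4\hat\gamma/5$ is not valid, so
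$\hat\gamma<5r^*/2$ by Lemma~\ref{lem:queue}.
\end{proof}

\subsection{Computation of the Solution from the Coreset}
\label{sec:solution}
For $x\in T$ let $B(x,\rho)=\{a\in T:\dist(a,x)\le\rho\}$, and for
$U\subseteq T$ let $\tw(U)=\sum_{a\in U}\tw(a)$. Let $\rho^*$ be the least
radius for which $k$ such balls, repetitions allowed, cover $T$ except for
a set of weight at most $z$. Note that $\rho^*$ is $0$ or a distance
between two points of $T$. Algorithm~\ref{alg:greedy} is the greedy
algorithm of \cite{CKMN}, and runs in time $O(k|T|^2)$. We say that it
\emph{succeeds} if it ends with $\tw(U)\le z$.

\begin{algorithm}[ht]
\small\DontPrintSemicolon
$Y\gets\emptyset$; $U\gets T$\;
\For{$i=1$ \KwTo $k$}{
 choose $x\in T$ maximizing $\tw(U\cap B(x,\rho))$\;
 $Y\gets Y\cup\{x\}$; $U\gets U\setminus B(x,3\rho)$\;}
\Return $Y,U$\;
\caption{\textsc{greedy}$(\rho)$}\label{alg:greedy}
\end{algorithm}

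\begin{Lemma}\label{lem:greedy}
If $\rho\ge\rho^*$, then Algorithm~\ref{alg:greedy} succeeds.
\end{Lemma}
\begin{proof}
We show that, when $j$ iterations remain, there are $j$ balls
$B_1,\dots,B_j$ of radius $\rho$, centered in $T$, such that the part of
$U$ outside them weighs at most $z$. This holds for $j=k$, and for $j=0$ it
is the claim. Suppose it holds for some $j\ge1$, and let $x$ be the next
point chosen.

If $B(x,\rho)$ meets some $B_i$, then $B_i\subseteq B(x,3\rho)$. No point of
$B_i$ remains in $U$, so we can drop $B_i$. Otherwise, the iteration
removes $U\cap B(x,\rho)$, which lies outside all the balls and, by the
choice of $x$, weighs at least as much as $U\cap B_1$. This pays for
dropping $B_1$.
\end{proof}

To answer a query, consider the candidate radii $0$ and
$d,(1+\beta)d,(1+\beta)^2d,\dots$, where $d$ is the least nonzero distance
in $T$, stopping at the first candidate that is at least the diameter of
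$T$. (If the diameter is $0$, the only candidate is $0$.) The last
candidate succeeds. If $0$ succeeds, let $\rho=0$. Otherwise, bisect
between a failing and a succeeding candidate until they are adjacent, and
let $\rho$ be the succeeding one; this requires no monotonicity. With $Y,U$
the output of \textsc{greedy}$(\rho)$, return
\[
X=\{\rep(x):x\in Y\}.
\]

\begin{Theorem}\label{thm:solution}
The set $X$ consists of at most $k$ points of $W$, and all but at most
$(1+\lambda)z$ points of $W$ are within distance
\begin{equation}\label{eq:ratio}
\bigl(3+20\eta+3\beta(1+5\eta)\bigr)\,r^*
\end{equation}
of $X$. Given the groups stored for $\hat\gamma$, the set $X$ is computed in
time $O(k(ms)^2\log\log_{1+\beta}\Delta)$.
\end{Theorem}
\begin{proof}
We have $|X|\le k$, and $X\subseteq W$ by the definition of $T$. If
$\rho>0$, the preceding candidate fails, so it is less than $\rho^*$ by
Lemma~\ref{lem:greedy}. Then either $\rho=d\le\rho^*$ or
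$\rho/(1+\beta)<\rho^*$. In all cases, $\rho\le(1+\beta)\rho^*$.

Fix an optimal solution for $W$. By Theorem~\ref{thm:coreset}, the balls of
radius $(1+2\epsilon)r^*$ around the proxies of its centers contain the
proxies of all non-outliers. The remaining points of $T$ are proxies of
outliers only, so their total weight is at most $z$, because $\tw\le w$.
Hence $\rho^*\le(1+2\epsilon)r^*$.

If $p\in W$ has $\pi(p)\notin U$, then $\dist(\pi(p),x)\le3\rho$ for some
$x\in Y$. Since $x$ is the proxy of $\rep(x)$,
\[
\dist(p,\rep(x))\le\epsilon r^*+3\rho+\epsilon r^*
\le\bigl(2\epsilon+3(1+\beta)(1+2\epsilon)\bigr)r^*,
\]
which is \eqref{eq:ratio}, as $2\epsilon=5\eta$. Every $a\in U$ has
$\tw(a)\le\tw(U)\le z$. So, by Lemma~\ref{lem:histogram}, the number of
other points of $W$ is
$\sum_{a\in U}w(a)\le(1+\lambda)\tw(U)\le(1+\lambda)z$.

Reading the weights and finding the extreme distances in $T$ takes time
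$O(ms\ell+(ms)^2)$, where $\ell\le m$. There are $O(\log_{1+\beta}\Delta)$
candidates, so \textsc{greedy} is called $O(\log\log_{1+\beta}\Delta)$
times.
\end{proof}

\subsection{Obliviousness to $\dmin$ and $\dmax$}\label{sec:oblivious}
It remains to run infinitely many guesses in little space.

\begin{Lemma}\label{lem:oblivious}
Without knowledge of $\dmin$, $\dmax$ or $s$, one can maintain the stored
groups of all guesses in $\Gamma$, and a pointer to those of $\hat\gamma$,
in memory $O(ms\ell\log\Delta)$ and worst-case time $O(ms\log\Delta)$ per
arrival.
\end{Lemma}
\begin{proof}
Algorithm~\ref{alg:update} is deterministic, and depends on $\gamma$ only
through tests ``$\gamma\ge y$'', where $y=\dist(p,q)$ or
$y=\dist(p,q)/\eta$ for some $p,q\in S$. Keep an ordered partition of
$\Gamma$ into intervals, with one copy of the data structure per interval.
Initially, all of $\Gamma$ shares one empty copy. Each arrival is processed
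on every copy. If a test has both outcomes within an interval, cut the
interval at $y$, duplicate its copy, and finish the update separately on
the two parts. Every copy is then in exactly the state that each guess of
its interval would have reached alone.

A cut requires $y>0$, so $y\in[\dmin,\dmax]\cup[\dmin/\eta,\dmax/\eta]$.
These values cut $\Gamma$ in only $O(\log\Delta)$ different places, so there
are never more than $O(\log\Delta)$ copies. Each occupies $O(ms\ell)$ words.

A duplicate shares its histograms with the original through
reference-counted pointers, and recording a point writes a fresh
histogram. Thus duplicating a copy takes time $O(ms)$. Updating one,
including the disposal of a group, takes time $O(m+s\ell)=O(ms)$. Finally,
after each arrival, scan the copies for the lowest valid interval. It
contains either the smallest valid guess or arbitrarily small guesses, so
its copy is that of a suitable $\hat\gamma$.
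\end{proof}

We can now state the result for general metrics.

\begin{Theorem}\label{thm:general}
For all $\beta\in(0,1]$ and $\lambda>0$, there is a deterministic sliding
window algorithm, oblivious to $\dmin$ and $\dmax$, that at any time returns
at most $k$ points of $W$ covering all but at most $(1+\lambda)z$ points of
$W$ within radius $(23+18\beta)\,r^*_{k,z}(W)$. Its working memory is
\[
O\bigl((k+z)\,\ell\log\Delta\bigr)
= O\bigl((k+z)\log\Delta\,\log_{1+\lambda}(z+1)\bigr),
\]
its update time is $O((k+z)\log\Delta)$, and its query time is
$O(k(k+z)^2\log\log_{1+\beta}\Delta)$.
\end{Theorem}
\begin{proof}
Take $\eta=1$ and $s=1$ in Theorem~\ref{thm:solution} and
Lemma~\ref{lem:oblivious}.
\end{proof}

Since $z+1\le N$ and $\log\Delta=O(\log_{1+\beta}\Delta)$, this gives all the
guarantees of \cite[Theorem~3]{PPP}, with the update time of
\cite[Theorem~2]{PPP}.

\subsection{Improved Approximation under Bounded Doubling Dimension}
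\label{sec:doubling}
The same algorithm with smaller cells gives the guarantees of
\cite[Theorem~4]{PPP}, with $c=20$.

\begin{Theorem}\label{thm:doubling}
Let $\delta,\lambda>0$, let $S$ have doubling dimension $D$, and put
$\beta=\delta/(3+4\delta)$ and $s=\max\{1,(20/\delta)^D\}$. There is a
deterministic sliding window algorithm, oblivious to $D$, $\dmin$ and
$\dmax$, that at any time returns at most $k$ points of $W$ covering all but
at most $(1+\lambda)z$ points of $W$ within radius
$(3+5\delta)\,r^*_{k,z}(W)$. Its working memory is
\[
O\bigl(s(k+z)\,\ell\log\Delta\bigr)
= O\bigl(s(k+z)\log\Delta\,\log_{1+\lambda}(z+1)\bigr),
\]
its update time is $O(s(k+z)\log\Delta)$, and its query time is
$O(ks^2(k+z)^2\log\log_{1+\beta}\Delta)$.
\end{Theorem}
\begin{proof}
Take $\eta=\min\{1,\delta/5\}$. The factor in \eqref{eq:ratio} is at most
$3+4\delta+3\beta(1+\delta)\le3+5\delta$. By Theorem~\ref{thm:solution} and
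Lemma~\ref{lem:oblivious}, it suffices to show that a group $G_i$ has at
most $s$ cells. If $\eta=1$, it has one. Otherwise, its anchors lie within
distance $\gamma$ of $a_i$ and are pairwise farther apart than $\eta\gamma$.
Applying the doubling property $\lceil\log_2(2/\eta)\rceil$ times covers
them with at most $(4/\eta)^D=(20/\delta)^D$ balls of radius at most
$\eta\gamma/2$, and each of these contains at most one of them.
\end{proof}

The versions with no excess outliers, \cite[Corollaries~1 and~2]{PPP},
follow without their factor $\log N$.

\begin{Corollary}
The radii and running times of Theorems~\ref{thm:general}
and~\ref{thm:doubling} can be achieved with at most $z$ uncovered points, in
working memory $O(s(z+1)(k+z)\log\Delta)$, where $s=1$ in the case of
Theorem~\ref{thm:general}.
\end{Corollary}
\begin{proof}
Take $\lambda=1/(z+1)$, so that $(1+\lambda)z<z+1$, and use $\ell\le z+1$.
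\end{proof}

\section{Conclusions}\label{sec:conclusions}
The sliding window guarantees of \cite{PPP} for $k$-center with outliers
come down to one observation. If a group is kept until $k+z+1$ well
separated points have arrived after its last point, then either it has
expired when it is discarded, or the guess is too small. The window length
enters only when a guess is selected and its weights are read, so the same
data structure can answer queries for windows of every length.

As in \cite{PPP}, our bounds involve the aspect ratio and the doubling
dimension of the whole stream. It would be interesting to know whether an
equally short argument gives bounds in terms of the current window alone,
as \cite{PPPadaptive} does for the problem without outliers.

\end{document}
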